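\documentclass[12pt]{article}
\usepackage[margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Lip}{Lip}
\DeclareMathOperator{\erf}{erf}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\re}{Re}
\newcommand{\E}{\mathbb{E}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\D}{\mathbb{D}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\TV}{d_{\rm TV}}
\newcommand{\tmix}{t_{\rm mix}}

\title{Ornstein-Uhlenbeck diffusion of non-hermitian matrices -- an emergent Coulomb gas and the mixing time of the spectrum}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the joint law of all $N$ eigenvalues of a complex matrix performing an Ornstein-Uhlenbeck process from an arbitrary deterministic initial matrix of bounded operator norm. We prove that at time $\tau$ this law is within $O(e^{-\tau}+e^{-cN^{1/3}})$, in total variation, of a determinantal Coulomb gas. The potential of the gas is explicit. It is the large $N$ electrostatic potential of the spectrum, continued to imaginary values of the hidden variable $|w|$ of the quaternionic Green's function. For times $\tau\geq\gamma\log N$, with any fixed $\gamma>0$, we deduce an asymptotic formula for the distance of the spectrum to the Ginibre equilibrium. Whenever the mixing time is of order $\log N$, we determine it up to a bounded error. It depends on the initial eigenvectors: it is $\log N$ for the zero matrix and $\frac12\log N$ for the nilpotent Jordan block.
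\end{abstract}

\noindent{\bf SUBJECT AREA}: mathematical physics, probability, random matrix theory

\section{Introduction}

Dyson's Brownian motion model of 1962~\cite{DYSON} came with a picture of relaxation in two stages. The gas of eigenvalues first settles into a local equilibrium, and then its density rearranges until the global equilibrium is reached. For hermitian matrices the eigenvalues form a Markov process, so the picture can be tested on them alone. In particular, their distance to equilibrium is known to drop abruptly at a time of order $\log N$ for a broad class of initial conditions~\cite{BCL}. This phenomenon is called cutoff.

For complex matrices the stationary spectrum is again a Coulomb gas, found by Ginibre~\cite{GINIBRE}, but the way towards it is different. Blaizot, Grela, Nowak, Tarnowski and Warcho\l{}~\cite{BGNTW}, building on~\cite{BURDA}, asked what becomes of Dyson's two equilibria in this case. They showed that an averaged determinant diffuses in an auxiliary complex variable $w$, and they argued that the eigenvectors drive the evolution of the spectrum. They also suggested that their formalism might extend the theory of charged droplets beyond normal matrices. The stochastic equations derived later~\cite{GW,BD} confirm that the eigenvalues do not evolve autonomously.

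Much is now known about a deterministic matrix perturbed by non-hermitian noise. The limiting density has been determined~\cite{SNIADY,ZHONG,BYZ}, and local correlations are universal under suitable regularity assumptions~\cite{MO,CCEJ}. For initial matrices with independent entries, smooth linear statistics converge to a Gaussian field that is not Markovian in time~\cite{BCH}. These results concern finitely many observables at a time. To decide when the spectrum has reached equilibrium one needs the joint probability distribution function (jpdf) of all $N$ eigenvalues, with an error $o(1)$ in an exponent of size $N^2$. We are not aware of an earlier description with this precision for general initial matrices, and we give one here for large times.

In Section~2 we state the results. Theorem~\ref{t1} says that once $e^{\tau}$ is large compared with $1+\|X_0\|^2$, where $X_0$ is the initial matrix, the whole spectrum is close in total variation to that of a random \emph{normal} matrix with an explicit potential. The time needed does not grow with $N$. Theorem~\ref{t2} describes the subsequent approach to the Ginibre law for initial matrices of bounded norm.

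Sections~3 and~4 contain the proofs. In Section~5 we express the potential through the R-transform of a hermitian matrix, and show that matrices with equal eigenvalues can have very different mixing times. Section~6 lists what remains open.

The integration over the eigenvectors is carried out in two appendices. For several hermitian matrices at weak coupling, unitary integrals were expanded by loop equations in~\cite{CGM,GN}, and Figalli and Guionnet~\cite{FG} used such expansions to obtain a log-gas with a mean-field interaction of the type studied in~\cite{BGK}. We follow that strategy, with a weighted norm on families of loops similar to Chatterjee's~\cite{CHATTERJEE}. The new obstacle is the triangular part of the Schur form, because triangular truncation is not bounded in operator norm uniformly in $N$. We integrate this part one dyadic scale at a time, using the probabilistic form~\cite{BBD} of Polchinski's equation~\cite{POLCHINSKI}.

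\section{Diffusion in the Ginibre Ensemble}

We write $\tr=N^{-1}\Tr$, $|M|^2=M^\dagger M$ and $\partial=\partial/\partial z$. The operator norm is $\|M\|$, and $\D_r=\{|z|\leq r\}$. The letters $C,c$ denote positive absolute constants that may change from line to line, and $\eta_N=e^{-cN^{1/3}}$. Eigenvalues are listed in uniformly random order. For a polynomial $p$, we denote by $|p|_1$ the sum of the moduli of its coefficients.

Let $B_\tau$ be an $N\times N$ matrix of independent complex Brownian motions with $\E|(B_\tau)_{ij}|^2=\tau$, and let
\begin{equation}
\dd X_\tau=N^{-1/2}\,\dd B_\tau-\tfrac12X_\tau\,\dd\tau ,
\end{equation}
with $X_0$ deterministic. This is the process of~\cite{BGNTW} with $a=1/2$. The matrix $X_\tau$ has the law of
\begin{equation}
\varepsilon X_0+\sqrt s\,G,\qquad \varepsilon=e^{-\tau/2},\qquad s=1-\varepsilon^2,
\end{equation}
where $G$ is a complex Ginibre matrix with entries of variance $1/N$. We denote by $\mathcal L_A$ the law of the eigenvalues of $A+G$.

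The Coulomb gas with potential $V$ is the probability measure on $\C^N$
\begin{equation}
P_V(\dd\lambda)\propto\prod_{i<j}|\lambda_i-\lambda_j|^2\prod_{i=1}^N e^{-NV(\lambda_i)}\,\dd^2\lambda_i .
\end{equation}
It is determinantal, and it is the jpdf of the normal matrix model~\cite{CZ}. The stationary law is $\mathcal L_0=P_{|z|^2}$.

\subsection{Local equilibrium}

For a matrix $A$ we put $\phi(z,y)=\tr\log(|z-A|^2+y)-y$ and
\begin{equation}\label{pot}
\Phi_A(z)=\sup_{y>0}\phi(z,y),\qquad V_A(z)=\max_{y\in\mathbb R:\ |z-A|^2+y>0}\phi(z,y).
\end{equation}
The function $\Phi_A$ is the large $N$ electrostatic potential of the spectrum of $A+G$~\cite{BURDA,ZHONG}, and $y=|w|^2$ is the hidden variable of~\cite{BGNTW}. The only difference in $V_A$ is that $y$ may be negative.

\begin{theorem}\label{t1}
There are absolute constants $C,c,\delta_0>0$ such that, for every $N$ and every complex $N\times N$ matrix $A$,
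\begin{equation}\label{main}
\TV(\mathcal L_A,P_{V_A})\leq C\|A\|^2+Ce^{-cN^{1/3}} .
\end{equation}
If $\|A\|\leq\delta_0$, then every event $E$ satisfies $\mathcal L_A(E)\leq CP_{V_A}(E)^{1/4}+Ce^{-cN^{1/3}}$, and the same holds with the two laws exchanged.

In particular, put $V_\tau(z)=V_{\varepsilon X_0/\sqrt s}(z/\sqrt s)$. Then the law of the spectrum of $X_\tau$ is within $C\|X_0\|^2/(e^\tau-1)+Ce^{-cN^{1/3}}$ of $P_{V_\tau}$ in total variation.
\end{theorem}

The term $\|A\|^2$ has the optimal order, as we check at the end of Section~3.

We record the regularity of the potential. The substitution $q=y+|z|^2$ gives
\begin{equation}\label{psi}
V_A(z)=|z|^2-1+\Psi(A^\dagger A-\bar zA-zA^\dagger),\qquad \Psi(M)=1+\max_q\{\tr\log(q+M)-q\}.
\end{equation}
For hermitian $M$ the expression is strictly concave in $q$, and the maximizer solves $\tr(q+M)^{-1}=1$. Comparison with scalar matrices shows that
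\begin{equation}\label{rough}
|q-1|\leq\|M\|,\qquad |\Psi(M)|\leq\|M\| .
\end{equation}
For any complex $M$ with $\|M\|<1/10$, the map $q\mapsto\tr(1+M/q)^{-1}$ is a contraction of the disc $|q-1|\leq1/2$. Hence $\Psi$ extends holomorphically to these $M$, with $|\Psi(M)|\leq C\|M\|$. For small $\|A\|$, Cauchy's estimates now show that $V_A-|z|^2+1$ is real analytic on $\D_4$, with $C^3$ norm $O(\|A\|)$.

\subsection{Global equilibrium}

Assume that $\|X_0\|\leq K$, and put $h_\tau(z)=V_\tau(z)-V_\tau(0)-|z|^2$. By \eqref{psi}, this is a holomorphic function of $(\varepsilon,\varepsilon z,\varepsilon\bar z)$, bounded by $C$ on a polydisc that depends only on $K$. Therefore, on $\D_3$ and for $\tau$ larger than some $\tau_K$,
\begin{equation}\label{series}
h_\tau=\sum_{n\geq1}e^{-n\tau/2}p_n,\qquad |p_n|_1\leq C_K^n .
\end{equation}
Here $p_n$ is a real-valued polynomial in $z,\bar z$ of degree at most $n$, without constant term. These polynomials are computed in Section~5. We define
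\begin{equation}
\tau_*=\max\Big\{0,\ \sup_{n\geq1}\frac2n\log\big(N|p_n|_1\big)\Big\},\qquad
\|f\|_{\rm G}^2=\frac1{4\pi}\int_{\D_1}|\nabla f|^2\,\dd^2z+\frac12\sum_{k\in\mathbb Z}|k||\hat f_k|^2 ,
\end{equation}
where $\hat f_k$ are the Fourier coefficients of $f$ on the unit circle.

Let $d_N(\tau)$ be the total variation distance between the law of the spectrum of $X_\tau$ and $\mathcal L_0$. The usual proof that this distance decreases needs the Markov property, which we do not have. We therefore define the mixing time as a last exit time, $\tmix(\theta)=\sup\{\tau:d_N(\tau)>\theta\}$.

\begin{theorem}\label{t2}
Fix $K,\gamma>0$ and $\theta\in(0,1)$. The following statements hold uniformly over all $X_0$ with $\|X_0\|\leq K$.
\begin{enumerate}
\item[(a)] As $N\to\infty$,
\[
\sup_{\tau\geq\gamma\log N}\Big|\,d_N(\tau)-\erf\Big(\frac{N\|h_\tau\|_{\rm G}}{\sqrt8}\Big)\Big|\to0 .
\]
\item[(b)] For all $N$ and all $r\geq0$, we have $d_N(\tau_*+r)\leq C_Ke^{-r/2}+C\eta_N$.
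\item[(c)] If $\tau_*\geq\gamma\log N$ and $N\geq N_0(K,\gamma,\theta)$, then $|\tmix(\theta)-\tau_*|\leq C(K,\gamma,\theta)$.
\end{enumerate}
\end{theorem}

Part (c) is cutoff with a bounded window. By (b), it applies whenever the mixing time is of order $\log N$.

\section{From the matrix to the Coulomb gas}

We prove Theorem~\ref{t1}. Replacing $A$ by $A-\tr A$ translates both laws by the same amount and at most doubles the norm. The assertions are trivial for bounded $N$, and so is \eqref{main} when $\|A\|$ is bounded below. We therefore assume in this section and in the appendices that $\tr A=0$, that $\delta=\|A\|$ is below a small absolute constant, and that $N$ is above a large one.

\subsection{Three properties of the gas}

Let $P^\circ_W$ be the Coulomb gas with potential $W$ restricted to $\D_3^N$, and let $\E_W$ be its expectation. We abbreviate $\sum_if(\lambda_i)$ by $\Sigma f$. The facts below are standard; see \cite{BDUITS} for the variance argument on the real line and \cite{AHM} for the Ward identity.

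\begin{lemma}\label{gas}
(i) If $W$ is continuous and $f$ is real and Lipschitz on $\D_3$, then $\Var_W\Sigma f\leq9\Lip(f)^2$ and
\[
\E_We^{\Sigma f-\E_W\Sigma f}\leq e^{9\Lip(f)^2/2},\qquad \TV(P_W^\circ,P^\circ_{W+f/N})\leq\tfrac32\Lip(f).
\]
(ii) Suppose that, after adding a constant to $W$, we have $|W(z)-|z|^2|\leq(1+|z|^2)/20$ on $\C$ (or on $\D_3$). Then under $P_W$ (or $P_W^\circ$) all points lie in $\D_2$ with probability $1-O(e^{-cN})$.

\noindent(iii) If $W$ is $C^1$, and $\psi$ is smooth with compact support in the interior of $\D_3$, then
\begin{equation}\label{ward}
N\,\E_W\Sigma(\psi\,\partial W)=\E_W\Sigma(\partial\psi)+\frac12\,\E_W\sum_{i\neq j}\frac{\psi(\lambda_i)-\psi(\lambda_j)}{\lambda_i-\lambda_j}.
\end{equation}
\end{lemma}

\begin{proof}
(i) The gas is determinantal. Its kernel is the orthogonal projection $\Pi$ of $L^2(\D_3)$ onto the functions $pe^{-NW/2}$, where $p$ is a holomorphic polynomial of degree less than $N$. Thus
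\[
\Var_W\Sigma f=\frac12\iint|f(z)-f(z')|^2|\Pi(z,z')|^2\leq\frac{\Lip(f)^2}2\iint|z-z'|^2|\Pi(z,z')|^2 .
\]
The right side equals $\Lip(f)^2\|(1-\Pi)z\Pi\|_{\rm HS}^2$, and $(1-\Pi)z\Pi$ has rank one and norm at most $3$. This bound holds for every $W$, so it controls the second derivative of $t\mapsto\log\E_We^{t\Sigma f}$ at every real $t$. This gives the exponential moment. It also bounds the relative entropy of the two gases by $9\Lip(f)^2/2$, and Pinsker's inequality gives the last claim.

(ii) Given the other points, $\lambda_1$ has density $|p|^2e^{-NW}$ for a polynomial $p$ of degree $N-1$. The mean value inequality gives $\sup_{\D_1}|p|^2\leq32\int_{\D_{1.1}}|p|^2\leq32e^{1.33N}$. Outside $\D_1$ we have $|p(z)|\leq|z|^N\sup_{\D_1}|p|$. Hence the density is at most $32e^{-N|z|^2/4}$ for $|z|\geq2$.

(iii) Multiply the jpdf by $\psi(\lambda_i)$, integrate its $\lambda_i$-derivative, and sum over $i$.
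\end{proof}

\subsection{Mean-field description}

For a probability measure $\mu$ on $\D_3$, let $x(\mu)$ be the vector of its moments $x_{ab}=\int z^a\bar z^b\,\dd\mu$, $a+b\geq1$. We write $x(\lambda)$ when $\mu$ is the empirical measure of $\lambda$. We give the variable $x_{ab}$ the degree $a+b$, and we put $m=\lfloor N^{1/3}\rfloor$. The appendices prove the following statement.

\begin{proposition}\label{mf}
There are polynomials $f_n$ ($n\geq2$) and $f_{n,N}$ ($2\leq n\leq m$) in the $x_{ab}$, of degree at most $n$ and real when $x_{ba}=\bar x_{ab}$, such that
\begin{equation}\label{coef}
|f_n|_1\leq(C\delta)^n,\qquad|f_{n,N}-f_n|_1\leq(C\delta)^n/N .
\end{equation}
The $f_n$ depend on $A$ and $N$ only through the normalized traces of words in $A,A^\dagger$. With $F=\sum_{n=2}^mf_{n,N}$, the probability measure
\[
Q\propto e^{N^2F(x(\lambda))}P^\circ_{|z|^2}
\]
satisfies $\TV(\mathcal L_A,Q)\leq C\eta_N$.
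\end{proposition}

We use the norm $\|x\|^2=\sum6^{-2(a+b)}|x_{ab}|^2$ on moments, and the norm $|g|_6=\sum6^{a+b}|g_{ab}|$ on series $g=\sum g_{ab}z^a\bar z^b$. The latter controls the $C^3(\D_4)$ norm. The first variation of $F$ is the real function
\[
g_x(z)=\sum_{a,b}\frac{\partial F}{\partial x_{ab}}(x)\,z^a\bar z^b .
\]
We define $g_x^\infty$ in the same way from $\sum_{n\geq2}f_n$. A monomial of degree at most $n$ has at most $n$ factors, and moments satisfy $|x_{ab}|\leq3^{a+b}$. Summing \eqref{coef} against $n^26^n$, we obtain for all moment vectors $x,x'$
\begin{gather}
|g_x|_6\leq C\delta^2,\qquad|g_x-g^\infty_{x'}|_6\leq C\delta^2\big(\|x-x'\|+N^{-1}\big),\label{gb}\\
|F(x)-F(x')-\dd F(x')[x-x']|\leq C\delta^2\|x-x'\|^2 .\label{taylor}
\end{gather}

The map $x\mapsto\E_{|z|^2-g_x}\,x(\lambda)$ depends continuously on the finitely many moments of degree at most $m$, which range over a compact convex set. By Brouwer's theorem it has a fixed point $x^*$. Put $W=|z|^2-g_{x^*}$. By \eqref{taylor},
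\[
Q\propto e^{\Delta}P^\circ_W,\qquad|\Delta|\leq C\delta^2N^2\|x(\lambda)-x^*\|^2 .
\]
By Lemma~\ref{gas}(i), the variables $\xi_{ab}=N(x_{ab}(\lambda)-x^*_{ab})/((a+b)3^{a+b})$ are uniformly sub-Gaussian under $P_W^\circ$. Moreover $N^2\|x(\lambda)-x^*\|^2=\sum(a+b)^24^{-(a+b)}|\xi_{ab}|^2$, and these weights are summable. Jensen's inequality gives $\E_W\exp(cN^2\|x(\lambda)-x^*\|^2)\leq C$. Consequently
\begin{equation}\label{lin}
\E_W|e^{\pm\Delta}-1|^2\leq C\delta^4,\qquad\TV(Q,P^\circ_W)\leq C\delta^2 .
\end{equation}
The Cauchy-Schwarz inequality and Lemma~\ref{gas}(i) then give $|\E_Q\Sigma f-\E_W\Sigma f|\leq C\Lip(f)$. Together with Proposition~\ref{mf}, this shows that
\begin{equation}\label{means}
|\E_{\mathcal L_A}\Sigma f-\E_W\Sigma f|\leq C\|f\|_{C^1(\C)} .
\end{equation}

The spectrum is thus close to some Coulomb gas. It remains to show that $W$ equals $V_A$ up to a constant and an error $O(\delta^2/N)$.

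\subsection{Macroscopic limit}

Define
\[
u(z)=\E\log|\det(A+G-z)|^2-N\Phi_A(z).
\]

\begin{lemma}\label{sand}
For all $z$ we have $0\leq u(z)\leq1+\log N+\log(1+\|z-A\|^2)$.
\end{lemma}

\begin{proof}
Let $M_t=A-z+N^{-1/2}B_t$. By~\cite{BGNTW}, the polynomial $D=\E\det(|M_t|^2+|w|^2)$ solves $\partial_tD=N^{-1}\partial_w\partial_{\bar w}D$. Solving this equation and setting $t=1$, $w=0$, we get
\[
\E|\det M_1|^2=N\int_0^\infty e^{N\phi(z,y)}\dd y\leq Ne^{(N-1)\Phi_A(z)}\int_0^\infty(\|z-A\|^2+y)e^{-y}\dd y .
\]
Since $\Phi_A(z)\geq\phi(z,1)\geq-1$, Jensen's inequality gives the upper bound.

For the lower bound we move $|w|$ along a straight line, as in the method of characteristics (compare~\cite{BCH}). Let $w_t=w_1+v(1-t)$ with $v,w_1>0$, and let $b_t=w_t\tr(|M_t|^2+w_t^2)^{-1}$. A direct computation gives
\[
\sum_{i,j}\frac{\partial^2}{\partial M_{ij}\partial\bar M_{ij}}\Tr\log(|M|^2+w^2)=w^2\big(\Tr(|M|^2+w^2)^{-1}\big)^2 .
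\]
By It\^o's formula, $\frac{\dd}{\dd t}\E\tr\log(|M_t|^2+w_t^2)=\E(b_t^2-2vb_t)\geq-v^2$. We integrate over $[0,1]$ and let $w_1\downarrow0$. This gives $\E\tr\log|M_1|^2\geq\phi(z,v^2)$.
\end{proof}

Now keep $A$ fixed and consider $A\otimes\mathbf 1_k$, of size $kN$, as $k\to\infty$. The functions $\Phi_A$, $V_A$ and $g_x^\infty$ do not depend on $k$. By Lemma~\ref{sand}, the mean empirical spectral measures converge vaguely to
\[
\mu_A=\pi^{-1}\partial\bar\partial\Phi_A .
\]
By \eqref{rough}, the maximizer $y$ in the definition of $V_A$ is negative for $|z|\geq3/2$. There $\Phi_A=\tr\log|z-A|^2$, which is harmonic and equals $\log|z|^2+o(1)$ at infinity. So $\mu_A$ is a probability measure on $\D_{3/2}$, and $\Phi_A(z)=\int\log|z-z'|^2\dd\mu_A(z')$. It has no atoms, since $\Phi_A\geq-1$. On $\D_{1/2}$ the maximizer is positive, so there $\Phi_A=V_A$ and $\mu_A$ has a smooth positive density.

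Let $x_k^*$ and $W_k$ be the fixed point and the potential of Section~3.2 for $A\otimes\mathbf 1_k$. By \eqref{means} we have $x_k^*\to x(\mu_A)$. By \eqref{gb},
\[
W_k\to W_\infty:=|z|^2-g^\infty_{x(\mu_A)}\quad\text{in }C^3(\D_4).
\]
By Lemma~\ref{gas}(i), the empirical measure under $P^\circ_{W_k}$ converges to $\mu_A$ in probability. The kernel in \eqref{ward} is bounded, and it is continuous off the diagonal. We may therefore divide \eqref{ward} by $(kN)^2$ and pass to the limit:
\begin{equation}\label{ward2}
\int\psi\,\partial W_\infty\,\dd\mu_A=\frac12\iint\frac{\psi(z)-\psi(z')}{z-z'}\,\dd\mu_A(z)\,\dd\mu_A(z').
\end{equation}
If $\psi$ is supported inside $\D_{1/2}$, the right side is $\int\psi\,\partial\Phi_A\,\dd\mu_A$. Hence $\partial W_\infty=\partial V_A$ on $\D_{1/2}$. Both functions are real and real analytic, so they differ by a constant on $\D_4$. Taking $\psi=z$ on $\D_2$ in \eqref{ward2}, we arrive at
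\begin{equation}\label{ident}
W_\infty=V_A+\text{const}\ \text{ on }\D_4,\qquad\int z\,\partial V_A\,\dd\mu_A=\frac12 .
\end{equation}

\subsection{Finite $N$}

We return to the matrix $A$ of size $N$, and show that $J=\int_{\D_3}u\,\dd^2z$ is bounded by a constant. By Jensen's formula, the mean of $u$ over a circle $|z|=r\geq3$ is
\[
2\,\E\sum_i\log_+(|\lambda_i|/r)\leq2N\,\E\log_+(\|A+G\|/3)\leq C .
\]
As $u\geq0$, its $L^1$ norm on $\D_4\setminus\D_3$ is bounded. Given $f\in C^2(\D_4)$, we multiply it by a fixed smooth cutoff that equals one on $\D_3$ and is supported inside $\D_4$. Integration by parts and \eqref{means} give
\begin{equation}\label{bias}
\E_W\Sigma f-N\int f\,\dd\mu_A=\frac1\pi\int_{\D_3}u\,\partial\bar\partial f\,\dd^2z+O(\|f\|_{C^2(\D_4)}).
\end{equation}
Applied to monomials, this yields $N\|x^*-x(\mu_A)\|\leq C(J+1)$. By \eqref{gb},
\begin{equation}\label{WW}
N|W-W_\infty|_6\leq C\delta^2(J+1).
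\end{equation}

Next we apply \eqref{bias} to $f=\re(z\,\partial V_A)$, which satisfies $\partial\bar\partial f\geq1/2$. The Ward identity \eqref{ward} with $\psi=z$ on $\D_2$, together with Lemma~\ref{gas}(ii), gives $\E_W\Sigma(z\,\partial W)=N/2+O(1)$. By \eqref{ident} and \eqref{WW}, the left side of \eqref{bias} is then at most $C+C\delta^2J$. Since $u\geq0$, the right side is at least $J/(2\pi)-C$. We know that $J$ is finite and $\delta$ is small, so $J\leq C$.

Now \eqref{ident}, \eqref{WW} and Lemma~\ref{gas}(i) give $\TV(P_W^\circ,P_{V_A}^\circ)\leq C\delta^2$. By \eqref{rough} and Lemma~\ref{gas}(ii), $\TV(P^\circ_{V_A},P_{V_A})\leq Ce^{-cN}$. Combined with Proposition~\ref{mf} and \eqref{lin}, these bounds prove \eqref{main}.

Finally, the relative densities of $Q$ and $P_W^\circ$ are bounded in $L^2$ in both directions, by \eqref{lin}. The same holds for $P_W^\circ$ and $P_{V_A}^\circ$, by Lemma~\ref{gas}(i). Two applications of the Cauchy-Schwarz inequality give the statement about events. The statement about $X_\tau$ follows by dilation, and Theorem~\ref{t1} is proved.\hfill$\square$

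\medskip
To see that the rate is optimal, take $A=\left(\begin{smallmatrix}0&\delta\\0&0\end{smallmatrix}\right)\otimes\mathbf 1_{N/2}$ with $\delta$ small and fixed. We have $\Phi_A\leq V_A$, with equality on the support of $\mu_A$, so $\mu_A$ is the equilibrium measure of $V_A$. Its support is the disc of radius $r$ with $r^{-2}+\delta^2r^{-4}/2=1$. Under $P_{V_A}$, the sum $\re\sum\lambda_i$ is asymptotically Gaussian with variance $r^2/2=1/2+\delta^2/4+O(\delta^4)$, by the central limit theorem of~\cite{AHM}. Under $\mathcal L_A$ it is exactly Gaussian with variance $1/2$. Hence $\liminf_N\TV(\mathcal L_A,P_{V_A})\geq c\delta^2$.

\section{Approach to the stationary state}

We prove Theorem~\ref{t2}. By Theorem~\ref{t1}, \eqref{rough} and Lemma~\ref{gas}(ii), for $\tau\geq\tau_K$ we have
\begin{equation}\label{red}
\big|d_N(\tau)-\TV(P^\circ_{|z|^2+h_\tau},P^\circ_{|z|^2})\big|\leq C_Ke^{-\tau}+C\eta_N .
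\end{equation}

Part (b) is trivial for bounded $r$. For $\tau=\tau_*+r$ with $r$ large, the definition of $\tau_*$ gives $N\Lip(h_\tau)\leq\sum_nn3^ne^{-nr/2}\leq Ce^{-r/2}$ on $\D_3$. So (b) follows from \eqref{red} and Lemma~\ref{gas}(i).

For (a), fix an integer $d\geq8/\gamma$ and put $\varphi_N=N\sum_{n\leq d}e^{-n\tau/2}p_n$. For $\tau\geq\frac\gamma2\log N$, the function $Nh_\tau-\varphi_N$ tends to zero in $C^2(\D_3)$. We may therefore replace $Nh_\tau$ by $\varphi_N$, both in \eqref{red} and in the claimed formula. The $\varphi_N$ lie in a fixed finite-dimensional space, on which $\|\cdot\|_{\rm G}$ is a norm. It suffices to treat sequences $(X_0,\tau)$ along which either $\varphi_N\to\varphi$ or $\|\varphi_N\|_{\rm G}\to\infty$.

In the first case Lemma~\ref{gas}(i) allows us to replace $\varphi_N$ by $\varphi$. Rider and Vir\'ag~\cite{RV} proved that, for a real polynomial $\varphi$, the centered statistic $S=\Sigma\varphi-\E\Sigma\varphi$ of the Ginibre ensemble converges in law to a Gaussian of variance $\|\varphi\|_{\rm G}^2$. The restriction to $\D_3^N$ removes an event of exponentially small probability and does not affect this limit. By Lemma~\ref{gas}(i), $e^{-S}$ is uniformly integrable under $P^\circ_{|z|^2}$. Hence
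\[
\TV(P^\circ_{|z|^2+\varphi/N},P^\circ_{|z|^2})=\frac12\,\E\Big|\frac{e^{-S}}{\E e^{-S}}-1\Big|\to\erf\Big(\frac{\|\varphi\|_{\rm G}}{\sqrt8}\Big).
\]

In the second case we use monotonicity. For any family $P_t\propto e^{-tS}P_0$ with $t\geq0$,
\[
\TV(P_t,P_0)=\sup_a\,[P_t(S<a)-P_0(S<a)],
\]
and this is nondecreasing in $t$. So the distance does not increase if we scale $\varphi_N$ down to a fixed norm $R$. By the first case, its lower limit is at least $\erf(R/\sqrt8)$ for every $R$, and it tends to one. This proves (a).

The upper bound in (c) follows from (b). For the lower bound, \eqref{series} shows that the supremum defining $\tau_*$ is attained at some $n\leq d$ when $N$ is large. At time $\tau=\tau_*-2\log v$ we thus have
\[
\varphi_N=\sum_{n=1}^dv^n\tilde p_n,\qquad\max_n|\tilde p_n|_1=1 ,
\]
where $\tilde p_n=Ne^{-n\tau_*/2}p_n$. All norms on polynomials of bounded degree are equivalent, so $\sup_{R/2\leq v\leq R}\|\varphi_N\|_{\rm G}\geq c_dR$ for $R\geq2$. Choose $R$ with $\erf(c_dR/\sqrt8)>\theta$. Part (a), with $\gamma/2$ in place of $\gamma$, gives $\tmix(\theta)\geq\tau_*-2\log R$ for large $N$.\hfill$\square$

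\section{A link with hermitian matrices and the role of eigenvectors}

The potential of the non-hermitian gas is an integrated R-transform of a hermitian matrix. Let $M$ be hermitian, with free cumulants $\kappa_j(M)$ and R-transform $R_M(t)=\sum_j\kappa_j(M)t^{j-1}$. The equation $\tr(q+tM)^{-1}=1$ says that $R_M(-t)=(1-q)/t$. This is also the value of $\frac{\dd}{\dd t}\Psi(tM)=\tr M(q+tM)^{-1}$. Put $H=\bar zX_0+zX_0^\dagger$ and $P=X_0^\dagger X_0$. Up to a constant, and for small $\varepsilon$,
\begin{equation}\label{Rtr}
V_\tau(z)=\int_0^{1/s}R_{|z-\varepsilon X_0|^2}(-t)\,\dd t=\frac{|z|^2}s+\sum_{j\geq1}\frac{(-1)^{j-1}}{j\,s^j}\,\kappa_j(\varepsilon^2P-\varepsilon H).
\end{equation}
Expanding in $\varepsilon$, and using mixed free cumulants, we find
\begin{equation}\label{pn}
\begin{aligned}
p_1&=-\kappa_1(H),& p_3&=-\kappa_1(H)+\kappa_2(H,P)-\tfrac13\kappa_3(H),\\
p_2&=|z|^2-\tfrac12\kappa_2(H),\quad& p_4&=|z|^2-\kappa_2(H)+\kappa_3(H,H,P)-\tfrac14\kappa_4(H).
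\end{aligned}
\end{equation}
From $p_2$ on, these involve mixed moments of $X_0$ and $X_0^\dagger$, which the eigenvalues of $X_0$ do not determine.

\begin{corollary}
Fix $\theta\in(0,1)$ and let $N\to\infty$.
\begin{enumerate}
\item[(i)] The limits in Table~\ref{tab} hold for every fixed $r\in\mathbb R$, the last one in probability.
\item[(ii)] Every normal $X_0$ with $\|X_0\|\leq K$ has $\tmix(\theta)\geq\frac12\log N-C(K,\theta)$.
\item[(iii)] If $X_0$ is a sample of $G$, held fixed during the diffusion, then $\tmix(\theta)$ is bounded in probability.
\end{enumerate}
\end{corollary}

\begin{table}[ht]
\centering
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{||c|c|c|c||}
\hline
Initial matrix & Leading $p_n$ & Time $t_N$ & $\lim d_N(t_N+r)$\\
\hline\hline
Identity & $p_1=-2\re z$ & $2\log N$ & $\erf(e^{-r/2}/2)$\\ \hline
Zero & $p_2=|z|^2$ & $\log N$ & $\erf(e^{-r}/4)$\\ \hline
Nilpotent Jordan block & $p_4\to\frac12|z|^4-|z|^2$ & $\frac12\log N$ & $\erf(e^{-2r}/\sqrt{96})$\\ \hline
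Diagonal, eigenvalues of $G$ & $p_2\to\frac12|z|^2$ & $\log N$ & $\erf(e^{-r}/8)$\\ \hline
\end{tabular}
\caption{Cutoff times and profiles. The second and third matrices have the same eigenvalues. So do the fourth matrix and the one in (iii).}
\label{tab}
\end{table}

\begin{proof}
(i) We apply Theorem~\ref{t2}(a), using
\[
\|\re z\|_{\rm G}^2=\||z|^2\|_{\rm G}^2=\tfrac12,\qquad\|\tfrac12|z|^4-|z|^2\|_{\rm G}^2=\tfrac1{12}.
\]
For the Jordan block, $p_1=p_3=0$ and $p_2=|z|^2/N$. Moreover $\kappa_2(H)\to2|z|^2$, $\kappa_3(H,H,P)\to0$ and $\kappa_4(H)\to-2|z|^4$. For the last row, $\Tr X_0$ is bounded in probability, $\tr X_0^2\to0$, and $\tr P\to1/2$ by the circular law.

(ii) For a normal matrix, $p_1,\dots,p_4$ are continuous functions of its spectral measure $\nu$ on $\D_K$. Suppose that $p_1=p_2=0$ for a probability measure $\nu$. Then $\int z\,\dd\nu=\int z^2\dd\nu=0$ and $\int|z|^2\dd\nu=1$. With $\alpha=\int|z|^4\dd\nu$, the rotational average of $p_4$ is
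\[
(2\alpha-3)|z|^2-\tfrac12(3\alpha-4)|z|^4 ,
\]
which is never the zero polynomial. By compactness, $\max_{n\leq4}|p_n|_1\geq c_K>0$. Hence $\tau_*\geq\frac12\log N-C_K$, and Theorem~\ref{t2}(c) applies.

(iii) By \eqref{Rtr} and the moment-cumulant formula, $p_n$ is a polynomial in $z,\bar z$ and in traces of words in $X_0,X_0^\dagger$. Each monomial has total word length at most $n$, and the coefficient norm is at most $C^n$. For a circular element $\mathbf c$ one has~\cite{HKS}
\[
R_{|z-\varepsilon\mathbf c|^2}(t)=\frac{\varepsilon^2}{1-\varepsilon^2t}+\frac{|z|^2}{(1-\varepsilon^2t)^2}.
\]
The integral in \eqref{Rtr} is then $|z|^2$ plus a constant, so all $p_n$ vanish at the circular moments.

The normalized trace of a word of length $n\leq\log N$ in $G,G^\dagger$ differs from its circular value by at most $C^n/N$ in $L^2$. For the variance this is the Gaussian Poincar\'e inequality. For the mean, the non-planar Wick pairings are among those of a GUE moment, which are bounded by the Harer-Zagier recursion~\cite[Section~3.3]{AGZ}. By a union bound, with probability at least $1-CR^{-2}-o(1)$ we have $\|G\|\leq3$ and $N|p_n|_1\leq RC^n$ for all $n\leq\log N$. Larger $n$ contribute at most a constant to $\tau_*$, by \eqref{series}. So $\tau_*$ is bounded in probability, and Theorem~\ref{t2}(b) applies.
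\end{proof}

\section{Conclusions}

For initial matrices of bounded norm, both of Dyson's equilibria have a counterpart for the full jpdf of the non-hermitian process. After a large time independent of $N$, the spectrum is close to a Coulomb gas, and the initial eigenvectors affect this gas only through the one-particle potential $V_\tau$. The global equilibrium is reached when $V_\tau$ comes within $1/N$ of the harmonic potential. This gives a quantitative form to the claim of~\cite{BGNTW} that eigenvectors control the spectral evolution.

Several questions remain. Theorem~\ref{t1} gives no information when $\|A\|$ is large, and so it does not cover short times. We prove the profile of Theorem~\ref{t2}(a) only for $\tau\geq\gamma\log N$. For mixing times that are $o(\log N)$ we have only the upper bound (b). Finally, we have used the complex Schur form and the determinantal structure throughout, so real matrices need a different argument.

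\section*{Appendix A}

Here we derive the expansion behind Proposition~\ref{mf}.

\paragraph{Schur form.} Let $\lambda$ have the law $P_{|z|^2}$, let $U$ be Haar unitary, and let $T$ be strictly upper triangular with independent complex Gaussian entries of variance $1/N$. Take the three independent, and put $\Lambda={\rm diag}(\lambda)$. Then $X=U(\Lambda+T)U^\dagger$ is a Ginibre matrix, and given $X$ the vector $\lambda$ is its uniformly ordered spectrum~\cite[Chapter~6]{HKPV}. The law of $A+G$ is obtained by inserting the density
\begin{equation}\label{tilt}
\exp\big(2N\re\Tr A^\dagger X-N\Tr A^\dagger A\big).
\end{equation}

More generally, let $Y$ be a deterministic matrix. Let $\Gamma$ be independent of $U$, with independent centered complex Gaussian entries of variances $\sigma_{ij}/N$, where $0\leq\sigma_{ij}\leq1$. Put
\[
\mathcal H=2\re\tr\big(A^\dagger U(Y+\Gamma)U^\dagger\big),\qquad Z(t;\sigma,Y)=\E\,e^{tN^2\mathcal H}.
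\]
Let $F_n(\sigma,Y)$ be the $n$th Taylor coefficient of $N^{-2}\log Z$ at $t=0$. For real $t$, let $\langle\cdot\rangle$ denote the expectation tilted by $e^{tN^2\mathcal H}$. Then $\langle\mathcal H\rangle=N^{-2}\partial_t\log Z$.

\paragraph{Diagrams.} A \emph{loop} is a cyclic word in the \emph{active} letters $U,U^\dagger,\Gamma,\Gamma^\dagger$, the letters $A,A^\dagger,Y,Y^\dagger$, and further symbols called \emph{ports}. We view $U$ as a map from an inner copy of $\C^N$, on which $Y$, $\Gamma$ and the ports act, to an outer copy, on which $A$ acts. Only words whose factors can be composed are allowed. Empty loops have value one and are discarded.

A \emph{diagram} $D$ is a finite family of loops, together with a partition of its ports into ordered pairs called \emph{links}. Its value $[D]$ is computed as follows. We give each port $p$ an index $i_p$ and replace it by $e_{i_p}$, where $e_i=E_{ii}$ is a diagonal matrix unit. We multiply the normalized traces of all the loops and the factors $\sigma_{i_pi_{p'}}$ of all the links $(p,p')$. Finally we sum over the indices.

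A diagram has \emph{order} $n$ if it contains exactly $n$ letters among $A,A^\dagger$, exactly $n$ symbols among $Y,Y^\dagger,\Gamma,\Gamma^\dagger$ and ports, and at most $2n$ letters among $U,U^\dagger$. There are finitely many diagrams of each order, and $\mathcal H$ is a sum of four diagrams of order one. A diagram is \emph{terminal} if it has no active letter.

\begin{lemma}\label{loop}
There are coefficients $c_N(D)$ and $c_\infty(D)$, independent of $A$, $Y$ and $\sigma$, such that for $n\leq m$
\[
F_n(\sigma,Y)=\sum_Dc_N(D)[D],\qquad\sum_D|c_N(D)-c_\infty(D)|\leq C^n/N^2 .
\]
The sums run over the terminal diagrams of order $n$. The $c_\infty(D)$ do not depend on $N$, and $\sum_D|c_\infty(D)|\leq C^n$ for all $n$. For $\sigma=0$ we have in addition
\begin{equation}\label{urem}
\Big|N^{-2}\log Z(1;0,Y)-\sum_{n\leq m}F_n(0,Y)\Big|\leq(C\delta\|Y\|)^{m+1}.
\end{equation}
\end{lemma}

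\begin{proof}
In each non-terminal diagram we select one letter $U$, $\Gamma$ or $\Gamma^\dagger$, by a rule independent of $N$. This is possible because a loop containing $U^\dagger$ also contains $U$. Fix the port indices, and let $R$ be the product of the other loops.

Suppose that the selected loop is $\tr(UP)$. The derivations $\partial_{ab}U=E_{ab}U$, $\partial_{ab}U^\dagger=-U^\dagger E_{ab}$ integrate to zero against Haar measure. We apply them to $(UP)_{ab}Re^{tN^2\mathcal H}$ and sum over $a,b$. This gives
\begin{multline}\label{sdU}
\langle\tr(UP)R\rangle=\Big\langle R\sum_{P=P_1U^\dagger P_2}\tr P_1\tr P_2-R\sum_{P=P_1UP_2}\tr(UP_1)\tr(UP_2)\Big\rangle\\
+N^{-2}\langle\nabla R\rangle+t\langle R\,\nabla\mathcal H\rangle .
\end{multline}
Here $\nabla$ obeys the Leibniz rule, and it joins a loop $\omega$ to the selected one:
\[
\nabla\omega=\sum_{\omega=\tr(P'U^\dagger)}\tr(PP')-\sum_{\omega=\tr(UP')}\tr(UPUP').
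\]
If the selected loop is $\tr(\Gamma P)$, Gaussian integration by parts gives
\begin{equation}\label{sdG}
\langle\tr(\Gamma P)R\rangle=\Big\langle R\sum_{P=P_1\Gamma^\dagger P_2}\sum_{i,j}\sigma_{ij}\tr(e_jP_1)\tr(e_iP_2)\Big\rangle+N^{-2}\langle\nabla R\rangle+t\langle R\,\nabla\mathcal H\rangle ,
\end{equation}
where now $\nabla\omega=\sum_{\omega=\tr(\Gamma^\dagger P')}\sum_{i,j}\sigma_{ij}\tr(e_jPe_iP')$. For $\Gamma^\dagger$ we exchange $\Gamma$ with $\Gamma^\dagger$ and transpose $\sigma$. Each term of \eqref{sdG} replaces two Gaussian letters by two linked ports.

After summation over the port indices, these identities take the form
\begin{equation}\label{sd}
\langle[D]\rangle=[\mathcal TD]+\big\langle[(\mathcal S+N^{-2}\mathcal M+t\mathcal J)D]\big\rangle .
\end{equation}
The operators act linearly on formal combinations of diagrams. The operator $\mathcal T$ is the projection onto terminal diagrams, on which the other three vanish. The splitting $\mathcal S$ and the merging $\mathcal M$ preserve the order. The operator $\mathcal J$ joins a loop of $\mathcal H$ and raises the order by one.

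We give a loop with $\ell$ active letters the weight
\[
w_0=1,\qquad w_\ell=28^{\ell-1}/\ell^2\quad(\ell\geq1).
\]
The weight of a diagram is the product over its loops, and we use the corresponding weighted $\ell^1$ norm. The sequence $w_\ell$ is nondecreasing, with $w_{\ell+1}\geq7w_\ell$ for $\ell\geq1$. From $\sum_{a=1}^{\ell-1}a^{-2}(\ell-a)^{-2}\leq7\ell^{-2}$ we get
\[
\sum_{\substack{a+b=\ell\\a,b\geq1}}w_aw_b\leq\frac{w_\ell}4,\qquad\sum_{\substack{a+b=\ell-2\\a,b\geq0}}w_aw_b\leq\frac{w_\ell}7 .
\]
Hence $\|\mathcal S\|\leq2/5$. At order $n$ there are at most $3n$ mergings, and $w_{\ell+\ell'}\leq28(3n)^2w_\ell w_{\ell'}$, so $\|\mathcal M\|\leq756n^3$. Finally $\|\mathcal J\|\leq8\cdot28^3$.

It follows that $\mathcal R_N=(1-\mathcal S-N^{-2}\mathcal M)^{-1}$ exists and has norm at most $2$ at all orders $n\leq m$. The operator $\mathcal R_\infty=(1-\mathcal S)^{-1}$ has norm at most $2$ at every order, and $\|\mathcal R_N-\mathcal R_\infty\|\leq Cn^3/N^2$. Applying \eqref{sd} to $\mathcal R_ND$ gives $\langle[D]\rangle=[\mathcal T\mathcal R_ND]+t\langle[\mathcal J\mathcal R_ND]\rangle$. By iteration,
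\[
\langle\mathcal H\rangle=\sum_{n=1}^mt^{n-1}\big[\mathcal T\mathcal R_N(\mathcal J\mathcal R_N)^{n-1}\mathcal H\big]+t^m\big\langle[(\mathcal J\mathcal R_N)^m\mathcal H]\big\rangle .
\]
The last term is $O(t^m)$ as $t\to0$. So we may take for $c_N(D)$ the coefficients of $n^{-1}\mathcal T\mathcal R_N(\mathcal J\mathcal R_N)^{n-1}\mathcal H$, and for $c_\infty(D)$ the same with $\mathcal R_\infty$. The stated bounds follow, since all weights are at least one.

If $\sigma=0$, diagrams containing a port or a Gaussian letter vanish. Every other diagram of order $m+1$ is bounded by $(\delta\|Y\|)^{m+1}$. Integration over $t\in[0,1]$ gives \eqref{urem}.
\end{proof}

\paragraph{Reduction to moments.} Take $Y=\Lambda$ and $\sigma=\sigma_0$, where $(\sigma_0)_{ij}=\mathbf 1_{i<j}$. Let $D$ be terminal of order $n$. Its outer loops contribute a product $\alpha(D)$ of normalized traces of words in $A,A^\dagger$, with $|\alpha(D)|\leq\delta^n$. This product vanishes for $n=1$, because $\tr A=0$. An inner loop vanishes unless all its ports carry the same index. If there are $r\leq n$ inner loops, then
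\[
[D]=\alpha(D)\,N^{-r}\sum_{i_1,\dots,i_r}\chi(i_1,\dots,i_r)\prod_{v=1}^r\lambda_{i_v}^{a_v}\bar\lambda_{i_v}^{b_v},\qquad\sum_v(a_v+b_v)\leq n .
\]
Here $\chi\in\{0,1\}$ imposes one strict inequality between indices for each link.

The function $Z(t;\sigma_0,\Lambda)$ is the conditional expectation of $e^{2tN\re\Tr A^\dagger X}$ given the spectrum of $X$. So $F_n(\sigma_0,\Lambda)$ is symmetric in $\lambda$, and we may replace each $[D]$ by its average over the permutations of $\lambda$. We sort the tuples $(i_v)$ by the partition $\pi$ of $\{1,\dots,r\}$ that records their coincidences. The average is then $\alpha(D)\sum_\pi q_\pi y_\pi$. Here $q_\pi$ is the fraction of all tuples that have pattern $\pi$ and $\chi=1$, and $y_\pi$ is the mean of $\prod_v\lambda_{i_v}^{a_v}\bar\lambda_{i_v}^{b_v}$ over all tuples of pattern $\pi$.

Let $x_\pi$ be the product of moments $x_{ab}(\lambda)$ with one factor for each block of $\pi$, the exponents being added within the block and $x_{00}=1$. If $\pi$ has $k$ blocks, M\"obius inversion on the partition lattice gives
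\[
y_\pi=\frac{\sum_{\pi'\geq\pi}\mu(\pi,\pi')N^{|\pi'|}x_{\pi'}}{N(N-1)\cdots(N-k+1)},\qquad\sum_{\pi'\geq\pi}|\mu(\pi,\pi')|N^{|\pi'|}=N(N+1)\cdots(N+k-1).
\]
Hence $|y_\pi-x_\pi|_1\leq Cn^2/N$. The patterns with a coincidence have total weight at most $n^2/N$. The pattern without coincidences has weight $q(D)+O(n^2/N)$, where $q(D)$ is the fraction of the total orders of $\{1,\dots,r\}$ allowed by $\chi$. By Lemma~\ref{loop}, we obtain
\begin{equation}\label{Fn}
F_n(\sigma_0,\Lambda)=f_{n,N}(x(\lambda)),\qquad f_n=\sum_Dc_\infty(D)\,\alpha(D)\,q(D)\prod_vx_{a_vb_v},
\end{equation}
with polynomials satisfying \eqref{coef}. Since $F_n$ is real, we may replace both polynomials by their real parts, with the convention $\bar x_{ab}=x_{ba}$. This proves all of Proposition~\ref{mf} except the total variation bound.

\section*{Appendix B}

Here we show that the truncated series \eqref{Fn} approximates the jpdf. The bound \eqref{urem} covers the integration over $U$. To integrate over $T$, we reveal it gradually, starting near the diagonal.

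\paragraph{Dyadic scales.} For $0\leq k\leq k_*=\lceil\log_2N\rceil$, the $k$-\emph{blocks} are the nonempty sets $(j2^k,(j+1)2^k]\cap\{1,\dots,N\}$. Let $\mathcal P_k$ be the projection onto the matrices that are block diagonal for the $k$-blocks. It does not increase the operator norm. For $k\geq1$, let $\mathcal E_k$ be the set of pairs $i<j$ lying in the same $k$-block but in different $(k-1)$-blocks. A matrix supported on $\mathcal E_k$ is a direct sum of rectangles with sides at most $2^{k-1}$.

Let $B^k_v$, $0\leq v\leq1$, be independent matrix Brownian motions supported on $\mathcal E_k$, with independent complex entries of variance $v/N$. For $u=k-1+v$ we put
\[
Y_u=\Lambda+\sum_{l<k}B_1^l+B_v^k,\qquad\sigma_u=(1-v)\mathbf 1_{\mathcal E_k}+\sum_{l>k}\mathbf 1_{\mathcal E_l}.
\]
Then $Y_{k_*}$ has the law of $\Lambda+T$, and $Y_{k_*}-Y_u$ has variance profile $\sigma_u$.

By a net argument and the reflection principle, each rectangle of $B_v^k$ has norm at most $C\sqrt{2^k/N}+N^{-1/4}$ for all $v$, except with probability $Ce^{-c\sqrt N}$. Summing over $k$, we find an absolute constant $C_1$ such that
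\begin{equation}\label{bm}
\mathbb P\Big(\sum_k\sup_v\|B_v^k\|>C_1\Big)\leq Ce^{-c\sqrt N}.
\end{equation}
We set $L=4+2C_1$.

\paragraph{Bounds at one scale.} Let $u\in[k-1,k]$ and $n\leq m$, and suppose that $Y=\mathcal P_kY$ and $\|Y\|\leq L$. Let $\Theta_n$ be the matrix with entries $N\,\partial F_n(\sigma_u,Y)/\partial\bar Y_{ij}$ on $\mathcal E_k$ and zero elsewhere. We claim that
\begin{equation}\label{theta}
\|\Theta_n\|\leq(C\delta)^n\,\|Y-\mathcal P_{k-1}Y\| .
\end{equation}

Consider a terminal diagram of order $n$. The profile $\sigma_u$ is constant on products of $(k-1)$-blocks. Summing each port index within its $(k-1)$-block therefore replaces the port by the projection onto that block. After this we bound all link factors by one, and the remaining sum of absolute values factorizes over the loops.

An inner loop with $q$ ports and $j$ letters vanishes unless all its ports lie in one $k$-block $b$. For a given $b$ there are at most $2^q$ choices, and each contributes at most $(|b|/N)L^j$. So the loop contributes at most $2^qL^j$ in total. If one letter is replaced by a matrix $\xi=\mathcal P_k\xi$ or its adjoint, H\"older's inequality in each block gives the bound $2^qL^{j-1}\tr|\xi|$ instead. With Lemma~\ref{loop}, it follows that the second derivative in $Y$ obeys
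\begin{equation}\label{hess}
|\dd^2F_n[\xi,\xi']|\leq(C\delta)^n\,\tr|\xi|\,\|\xi'\|\qquad\text{for }\xi=\mathcal P_k\xi,\ \xi'=\mathcal P_k\xi' .
\end{equation}

For $\xi$ supported on $\mathcal E_k$ we have $\dd F_n[\xi]=2\re\tr(\xi^\dagger\Theta_n)$. This derivative vanishes at the point $\mathcal P_{k-1}Y$. Indeed, $F_n$ is invariant under conjugation of $Y$ by diagonal unitaries. Conjugation by signs that alternate along the $(k-1)$-blocks fixes $\mathcal P_{k-1}Y$ and sends $\xi$ to $-\xi$.

We now integrate \eqref{hess} along the segment from $\mathcal P_{k-1}Y$ to $Y$, on which the norm is at most $L$. We choose $\xi$ of rank one, built from the top singular vectors of a rectangle of $\Theta_n$ of largest norm. This proves \eqref{theta}.

\paragraph{An approximate martingale.} For $u\in[k-1,k]$, the function $Z(t;\sigma_u,Y)$ is annihilated by
\[
\mathcal G=\partial_u+\frac1N\sum_{(i,j)\in\mathcal E_k}\frac{\partial^2}{\partial Y_{ij}\partial\bar Y_{ij}} .
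\]
Taking the logarithm and comparing powers of $t$ gives Polchinski's equation in the form $\mathcal GF_n+\sum_{a+b=n}\tr\Theta_a^\dagger\Theta_b=0$. Hence $S(u,Y)=N^2\sum_{n\leq m}F_n(\sigma_u,Y)$ satisfies
\[
\mathcal Ge^S=\varrho\,e^S,\qquad\varrho=N^2\sum_{a,b\leq m,\ a+b>m}\tr\Theta_a^\dagger\Theta_b .
\]
By \eqref{theta}, $|\varrho|\leq CN^22^{-m}$ whenever $Y=\mathcal P_kY$ and $\|Y\|\leq L$.

Fix $\lambda\in\D_3^N$. Let $\zeta$ be the first time $u\leq k_*$ at which $\|Y_u\|\geq L$, with $\zeta=\infty$ if there is none. By It\^o's formula, the process
\[
\exp\Big(S(u,Y_u)-S(0,\Lambda)-\int_0^u\varrho\,\dd u'\Big),
\]
stopped at $\zeta$, is a bounded martingale of mean one. Let $\tilde{\mathbb P}$ be the probability measure whose density is its final value. By Girsanov's theorem, up to time $\zeta$,
\[
B_v^k=\tilde B_v^k+\int_0^v\sum_{n\leq m}\Theta_n\,\dd v' ,
\]
where the $\tilde B^k$ have under $\tilde{\mathbb P}$ the law that the $B^k$ have under $\mathbb P$.

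We have $Y_u-\mathcal P_{k-1}Y_u=B_v^k$. So by \eqref{theta} the drift has norm at most $\frac12\|B_v^k\|$, and $\sup_v\|B_v^k\|\leq2\sup_v\|\tilde B_v^k\|$ up to time $\zeta$. Because the drift at each scale is proportional to the noise at that scale, the sum over the scales costs no factor $\log N$. By \eqref{bm}, with $\tilde{\mathbb P}$-probability $1-O(e^{-c\sqrt N})$ we have $\|Y_u\|\leq3+2C_1<L$ up to time $\zeta$, and therefore $\zeta=\infty$. Together with the bound on $\varrho$, this gives
\[
\E\big[e^{S(k_*,Y_{k_*})};\,\zeta=\infty\big]=e^{S(0,\Lambda)}(1+O(\eta_N)).
\]
Since $\sigma_{k_*}=0$, we can use \eqref{urem} on the left. On the right we use \eqref{Fn}. Uniformly in $\lambda\in\D_3^N$, we obtain
\begin{equation}\label{cut}
\E\big[Z(1;0,Y_{k_*});\,\zeta=\infty\big]=e^{N^2F(x(\lambda))}(1+O(\eta_N)).
\end{equation}

\paragraph{Removing the stopping time.} Now let $\lambda$ have the law $P_{|z|^2}$, and put $X=UY_{k_*}U^\dagger$. We weight the joint law of $\lambda$, $U$ and the paths $B^k$ by the density \eqref{tilt}. Under the weighted law, $X$ is distributed as $A+G$ and $\lambda$ has the law $\mathcal L_A$.

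The bridges $B_v^k-vB_1^k$ are independent of $(\lambda,U,Y_{k_*})$, so the weight does not change their law. By \eqref{bm}, they all have norm at most $2C_1$ with probability $1-O(e^{-c\sqrt N})$. Also $\|Y_{k_*}\|=\|X\|\leq3$ with probability $1-O(e^{-cN})$. Since
\[
Y_u=(1-v)\,\mathcal P_{k-1}Y_{k_*}+v\,\mathcal P_kY_{k_*}+(B_v^k-vB_1^k),
\]
these two events imply that $\lambda\in\D_3^N$ and $\zeta=\infty$.

The law of $\lambda$, restricted to the event $\{\lambda\in\D_3^N,\ \zeta=\infty\}$, thus has mass $1-O(\eta_N)$. By \eqref{cut}, its density with respect to $Q$ is a constant times $1+O(\eta_N)$. Hence $\TV(\mathcal L_A,Q)\leq C\eta_N$, which completes the proof of Proposition~\ref{mf}.\hfill$\square$

\begin{thebibliography}{99}
\bibitem{DYSON} F.~J. Dyson, J. Math. Phys. {\bf 3} (1962) 1191.
\bibitem{BCL} J. Boursier, D. Chafa\"i and C. Labb\'e, Probab. Theory Relat. Fields {\bf 185} (2023) 449.
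\bibitem{GINIBRE} J. Ginibre, J. Math. Phys. {\bf 6} (1965) 440.
\bibitem{BGNTW} J.-P. Blaizot, J. Grela, M.~A. Nowak, W. Tarnowski and P. Warcho\l{}, \emph{Ornstein-Uhlenbeck diffusion of hermitian and non-hermitian matrices -- unexpected links}, arXiv:1512.06599.
\bibitem{BURDA} Z. Burda, J. Grela, M.~A. Nowak, W. Tarnowski and P. Warcho\l{}, Phys. Rev. Lett. {\bf 113} (2014) 104102; Nucl. Phys. B {\bf 897} (2015) 421.
\bibitem{GW} J. Grela and P. Warcho\l{}, \emph{Full Dysonian dynamics of the complex Ginibre ensemble}, arXiv:1804.09740.
\bibitem{BD} P. Bourgade and G. Dubach, \emph{The distribution of overlaps between eigenvectors of Ginibre matrices}, arXiv:1801.01219.
\bibitem{SNIADY} P. \'Sniady, J. Funct. Anal. {\bf 193} (2002) 291.
\bibitem{ZHONG} P. Zhong, \emph{Brown measure of the sum of an elliptic operator and a free random variable in a finite von Neumann algebra}, arXiv:2108.09844.
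\bibitem{BYZ} S. Belinschi, Z. Yin and P. Zhong, \emph{The Brown measure of a sum of two free random variables, one of which is triangular elliptic}, arXiv:2209.11823.
\bibitem{MO} A. Maltsev and M. Osman, \emph{Bulk universality for complex non-Hermitian matrices with independent and identically distributed entries}, arXiv:2310.11429.
\bibitem{CCEJ} A. Campbell, G. Cipolloni, L. Erd\H{o}s and H.~C. Ji, \emph{On the spectral edge of non-Hermitian random matrices}, arXiv:2404.17512.
\bibitem{BCH} P. Bourgade, G. Cipolloni and J. Huang, \emph{Fluctuations for non-Hermitian dynamics}, arXiv:2409.02902.
\bibitem{CGM} B. Collins, A. Guionnet and E. Maurel-Segala, Adv. Math. {\bf 222} (2009) 172.
\bibitem{GN} A. Guionnet and J. Novak, J. Funct. Anal. {\bf 268} (2015) 2851.
\bibitem{FG} A. Figalli and A. Guionnet, Acta Math. {\bf 217} (2016) 81.
\bibitem{BGK} G. Borot, A. Guionnet and K.~K. Kozlowski, Int. Math. Res. Not. (2015) 10451.
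\bibitem{CHATTERJEE} S. Chatterjee, Commun. Math. Phys. {\bf 366} (2019) 203.
\bibitem{BBD} R. Bauerschmidt, T. Bodineau and B. Dagallier, Probab. Surv. {\bf 21} (2024) 200.
\bibitem{POLCHINSKI} J. Polchinski, Nucl. Phys. B {\bf 231} (1984) 269.
\bibitem{CZ} L.-L. Chau and O. Zaboronsky, Commun. Math. Phys. {\bf 196} (1998) 203.
\bibitem{BDUITS} J. Breuer and M. Duits, Adv. Math. {\bf 265} (2014) 441.
\bibitem{AHM} Y. Ameur, H. Hedenmalm and N. Makarov, Ann. Probab. {\bf 43} (2015) 1157.
\bibitem{RV} B. Rider and B. Vir\'ag, Int. Math. Res. Not. (2007) rnm006.
\bibitem{HKS} U. Haagerup, T. Kemp and R. Speicher, Trans. Amer. Math. Soc. {\bf 362} (2010) 6029.
\bibitem{AGZ} G.~W. Anderson, A. Guionnet and O. Zeitouni, \emph{An Introduction to Random Matrices}, Cambridge University Press, 2010.
\bibitem{HKPV} J.~B. Hough, M. Krishnapur, Y. Peres and B. Vir\'ag, \emph{Zeros of Gaussian Analytic Functions and Determinantal Point Processes}, American Mathematical Society, 2009.
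\end{thebibliography}

\end{document}
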